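\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\bm{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rankECE}{\mathrm{rankECE}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Unif}{\mathrm{Unif}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title{Unbiased Testing of Calibration by Counting Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

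\begin{document}
\maketitle

\begin{abstract}
The rankECE of Chatterjee and Barber is the mean of a statistic that multiplies the residuals of neighboring predictions. Every form of miscalibration raises this mean. We ask whether it also raises every tail probability, so that no miscalibrated model passes the resulting test more often than a calibrated one. For the statistic itself the answer is no. After the residuals are randomly rounded to signs, which preserves the mean, the answer is yes at every sample size and level. The reason is that i.i.d.\ signs, sorted by a covariate on which they may depend arbitrarily, have stochastically fewer sign changes than fair coin tosses. We then ask the same question when the base rate is fitted from the data. Using the log-concavity of matroid polynomials, we prove that the Wald--Wolfowitz two-sample runs test with any nontrivial odd critical value is strictly unbiased against all continuous alternatives, for all pairs of sample sizes. With an even critical value and unequal sample sizes it is always biased.
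\end{abstract}

\section{Introduction}\label{sec:intro}

A probabilistic classifier is often audited by testing its calibration on held-out data. Without assumptions, no audit can have high power against every miscalibrated model at a given sample size. A weaker requirement can still be imposed: miscalibration should never make a model more likely to pass. This is the classical requirement that the test be \emph{unbiased}.

Let $Y\in\{0,1\}$ be a label and let $Z=f(X)\in[0,1]$ be its predicted probability. We observe i.i.d.\ copies $(Y_1,Z_1),\dots,(Y_n,Z_n)$ and test
\begin{equation}\label{eq:null}
\bm H_0:\ \E[Y\mid Z]=Z\text{ almost surely}.
\end{equation}
We take $Z$ to be nonatomic throughout (ties are handled in Remark~\ref{rmk:ext}). A test of level $\alpha$ is unbiased if its power is at least $\alpha$ against every distribution violating \eqref{eq:null}, and \emph{strictly unbiased} if this power always exceeds $\alpha$.

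Chatterjee and Barber \cite{CB} sort the data so that $Z_{\pi(1)}<\dots<Z_{\pi(n)}$ and define
\begin{equation}\label{eq:T}
T_n=\frac1n\sum_{i=1}^{n-1}\big(Y_{\pi(i)}-Z_{\pi(i)}\big)\big(Y_{\pi(i+1)}-Z_{\pi(i+1)}\big),\qquad \rankECE_n(f)=\E[T_n].
\end{equation}
Their Proposition 3.1 and Theorem 3.1 show that, for $n\ge4$, this mean is zero under $\bm H_0$ and strictly positive otherwise. The conclusion holds however quickly the residual function oscillates, even though one might expect oscillation at scale $1/n$ to make neighboring residuals disagree. A test, however, depends on tail probabilities. In this work we ask whether their inequality between means comes from an inequality between distributions.

\subsection{Background and Related Works}

The tests in \cite{CB} are shown to be valid and consistent. Other calibration tests use kernels \cite{WLZ}, or use bins and attain minimax rates under smoothness assumptions \cite{TCal}. These guarantees do not control power against an arbitrary alternative at a fixed sample size. Our question leads to two other lines of work.

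\subsubsection{Runs tests and unbiasedness}
Wald and Wolfowitz \cite{WW} compared two samples by pooling them, sorting them, and counting the runs of sample labels. They derived the null distribution and proved consistency. The analogous test of symmetry counts runs of signs after sorting by absolute value \cite{CM,McW}, and its large-sample power is studied in \cite{Henze,ACW}. We are not aware of a finite-sample unbiasedness theorem against general alternatives for either test.

Such theorems can fail for standard procedures: the two-sided Wilcoxon test can be biased \cite{Sugiura}. Lehmann \cite{Lehmann} obtained unbiased two-sample tests by cutting the data into small disjoint groups and counting successes. That device turns an inequality between means into a stochastic ordering because the groups are independent. It does not apply to a runs statistic, whose terms all depend on one ordering of the whole sample. For one-sample problems with fixed equiprobable cells, unbiasedness of many tests follows from Schur convexity \cite{CS}.

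\subsubsection{Log-concavity and sampling from matroids}
The basis generating polynomial of a matroid is completely log-concave \cite{AOV}, or equivalently Lorentzian \cite{BH}. The work closest to our second argument is that of Kova\v{c}evi\'c \cite{Kov}. He combines this fact with symmetry to show that the rank of an i.i.d.\ sample from a transitive matroid is stochastically largest under uniform sampling. We also use concavity followed by symmetry. In our problem, though, the matroid is generated by the other sample. Symmetry holds only after averaging over that sample, and averages of log-concave polynomials need not be log-concave. We deal with this by placing both samples in one matroid, using the extended matroid of Kung \cite{Kung} and Schrijver \cite{Sch}. R\"ohrle and Ulirsch \cite{RU} used the same construction to prove log-concavity for counts of nonsingular minors.

\subsection{Our Contributions}

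We first show that tests based on $T_n$ can be severely biased, and that a useful unbiased test of \eqref{eq:null} must be randomized. We then round the residuals in \eqref{eq:T} to random signs. The rounded statistic still has mean $\rankECE_n(f)$, and we prove that it is stochastically smallest under calibration (Theorem~\ref{thm:main}). This gives a strictly unbiased and consistent test with a binomial null distribution. It also identifies $\rankECE_n(f)$ as a Wasserstein distance, and shows that the runs test of symmetry is unbiased.

When the residuals are centered at a fitted base rate, the statistic becomes a two-sample runs count. We prove that the acceptance probability of the corresponding test is log-concave in each of the two distributions, and is maximized exactly when they agree (Theorem~\ref{thm:two}). This determines whether the Wald--Wolfowitz test is unbiased in every case except that of equal sample sizes with an even critical value, which we leave open.

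Section~\ref{sec:round} introduces the rounded statistic and Section~\ref{sec:prop} gives its properties. Section~\ref{sec:two} treats fitted base rates. The proofs are in the appendices.

\section{A Rounded Rank Statistic}\label{sec:round}

We begin with the unmodified statistic. Besides the finite-sample and asymptotic tests of \cite[Proposition 3.4 and Corollary 3.1]{CB}, consider the \emph{exact conditional test}. It rejects for large $T_n$, using the null law of $T_n$ given $Z_1,\dots,Z_n$ and randomizing at the critical value to attain level $\alpha$. The next result (proved in Appendix~\ref{app:neg}) shows that exact critical values do not remove the bias.

\begin{proposition}\label{prop:neg}
\begin{itemize}
\item[(a)] Let $n\ge4$ and $0<\alpha\le1/2$. Let $Z\sim\Unif[\frac1{8n},\frac1{4n}]$, and let $Y\sim\mathrm{Ber}(\frac{\log n}{n})$ be independent of $Z$. Each of the three tests above has power at most $(1+\log^2n)/n$.
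\item[(b)] Let $n\geq1$ and $0<\alpha<1$. A nonrandomized unbiased level-$\alpha$ test of \eqref{eq:null} has power exactly $\alpha$ against every distribution under which $Z$ has a density.
\end{itemize}
\end{proposition}

In part (a), the model predicts at most a quarter of an event in the whole sample, and about $\log n$ events occur. It nevertheless passes with probability tending to one. Part (b) shows that any remedy needs auxiliary randomness.

Given the data, draw independent signs $S_1,\dots,S_n\in\{-1,1\}$ with
\begin{equation}\label{eq:round}
\P(S_i=1\mid Y_i,Z_i)=\frac{1+Y_i-Z_i}{2}.
\end{equation}
Define the number of sign changes and the \emph{rounded statistic} by
\begin{equation}\label{eq:C}
C_n=\sum_{i=1}^{n-1}\one\{S_{\pi(i)}\ne S_{\pi(i+1)}\},\qquad
\widetilde T_n=\frac1n\sum_{i=1}^{n-1}S_{\pi(i)}S_{\pi(i+1)}=\frac{n-1-2C_n}{n}.
\end{equation}
The conditional mean of $\widetilde T_n$ given the data is $T_n$, so $\E[\widetilde T_n]=\rankECE_n(f)$. Also, $\E[S_i\mid Z_i]=\E[Y_i\mid Z_i]-Z_i$. Under $\bm H_0$ the sorted signs are therefore independent fair coin tosses, and $C_n\sim\Bin(n-1,\frac12)$ for every distribution of $Z$.

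\section{Properties of the Rounded Statistic}\label{sec:prop}

\subsection{Stochastic ordering of the number of sign changes}

Our first main result does not depend on how the signs were produced. Write $B_n$ for a $\Bin(n-1,\frac12)$ random variable.

\begin{theorem}\label{thm:main}
Let $(Z_1,S_1),\dots,(Z_n,S_n)$ be i.i.d.\ copies of any pair $(Z,S)\in\R\times\{-1,1\}$ with $Z$ nonatomic, and define $C_n$ by \eqref{eq:C}. Then, for every integer $c$,
\[
\P(C_n\ge c)\le\P(B_n\ge c).
\]
For each $2\le c\le n-1$, equality holds if and only if $\E[S\mid Z]=0$ almost surely.
\end{theorem}

The random design is essential, since at fixed design points the signs can be made to alternate. The proof, in Appendix~\ref{app:main}, studies a distribution that maximizes the left-hand side. At a maximizer, one observation can be frozen anywhere in the support without changing the probability. After a quantile transformation the supports of the two signs must meet, and at a meeting point the frozen sign can be replaced by a fair coin. Inserting a fair coin either does nothing, or adds one sign change and in effect reverses all later signs. The maximal probabilities thus satisfy Pascal's recursion as an inequality.

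The theorem gives a new interpretation of the measure in \eqref{eq:T}.

\begin{corollary}\label{cor:W}
For any predictor $f$ and $n\ge2$, $\rankECE_n(f)$ is the $1$-Wasserstein distance between the law of $\widetilde T_n$ and its law under $\bm H_0$. Moreover,
\[
\rankECE_n(f)=\frac2n\sum_{c=0}^{n-2}\Big(\P(C_n\le c)-\P(B_n\le c)\Big),
\]
and every term in this sum is nonnegative.
\end{corollary}

Each term is the power minus the size of the test that rejects when $C_n\le c$. The positivity proved in \cite{CB} therefore holds separately at every critical value.

\subsection{Testing for Perfect Calibration}

Given $\alpha\in(0,1)$, choose the integer $c_\alpha$ and the number $\gamma_\alpha\in(0,1]$ for which $\P(B_n<c_\alpha)+\gamma_\alpha\P(B_n=c_\alpha)=\alpha$. Let $\phi_n$ be the test that rejects with probability
\[
\phi_n=\one\{C_n<c_\alpha\}+\gamma_\alpha\one\{C_n=c_\alpha\}.
\]

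\begin{corollary}\label{cor:test}
For all $n\ge2$ and $\alpha\in(0,1)$, the test $\phi_n$ has exact level $\alpha$ and is unbiased for \eqref{eq:null}. It is strictly unbiased if $n\ge3$ and $\alpha>2^{1-n}$. Its type II error satisfies
\[
1-\E[\phi_n]\le\exp\left\{-\frac18\Big(\sqrt n\,\rankECE_n(f)-\sqrt{2\log(1/\alpha)}\Big)_+^2\right\}.
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. Since $\rankECE_n(f)\to\E[(\E[Y\mid Z]-Z)^2]$ by \cite[Proposition 3.2]{CB}, the test is also consistent against every fixed alternative.

\begin{remark}\label{rmk:cost}
Rounding has a cost. The null variance of $\widetilde T_n$ is $(n-1)/n^2$, while that of $T_n$ is at most one sixteenth as large. We do not claim that $\phi_n$ has more power against typical alternatives. The signal can be increased by replacing $Y_i-Z_i$ in \eqref{eq:round} with $(Y_i-Z_i)/\max\{Z_i,1-Z_i\}$, which adds no noise at $Z_i=1/2$. Exactness and strict unbiasedness are unaffected.
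\end{remark}

\begin{remark}\label{rmk:ext}
The construction extends to tied and multiclass predictions. Let $\bm Z$ be a vector of predicted class probabilities with an arbitrary distribution. For each observation, independently draw a uniform class $A$ and $V\sim\Unif[0,1]$, and then a sign with mean $\one\{Y=A\}-\bm Z_A$. Sort by a fixed Borel injection of $(\bm Z,A,V)$ into $\R$. The sorting variable is nonatomic, and the sign has conditional mean zero given this variable exactly when $Y\mid\bm Z$ has distribution $\bm Z$. Hence $\phi_n$ is strictly unbiased for full multiclass calibration, for the same $n$ and $\alpha$.
\end{remark}

\begin{remark}
For a nonatomic real random variable $W$, take $Z=|W|$ and $S=\sign(W)$. Then $\E[S\mid Z]=0$ exactly when $W$ is symmetric about zero. So the runs test of symmetry \cite{CM,McW} is strictly unbiased against every asymmetric continuous distribution, for the same $n$ and $\alpha$. No rounding is involved here.
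\end{remark}

\section{Fitted Base Rates and the Wald--Wolfowitz Test}\label{sec:two}

Histogram binning replaces all predictions in a bin by the observed label frequency. To see whether this discards information, we can sort by the original score and center the labels at the fitted frequency. Consider first a single bin with $n_0\ge1$ zeros and $n_1\ge1$ ones, and put $n=n_0+n_1$ and $\bar Y=n_1/n$. Closing the sum in \eqref{eq:T} into a cycle by setting $\pi(n+1)=\pi(1)$ gives
\[
\sum_{i=1}^{n}\big(Y_{\pi(i)}-\bar Y\big)\big(Y_{\pi(i+1)}-\bar Y\big)=\frac{n_0n_1}{n}-J,
\]
where $J$ is the number of blocks of ones around the cycle. If $R$ is the number of runs in $Y_{\pi(1)},\dots,Y_{\pi(n)}$, then $J=\lfloor R/2\rfloor$. Conditionally on the labels, the scores form two independent samples, from the laws $F_0$ of $Z\mid Y=0$ and $F_1$ of $Z\mid Y=1$. Thus $R$ is the Wald--Wolfowitz statistic.

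\subsection{Concavity and stochastic ordering}

The proof of Theorem~\ref{thm:main} is not available here, because reversing later labels changes $n_0$ and $n_1$. A different argument gives the ordering together with a concavity property. For independent i.i.d.\ samples of sizes $n_0,n_1$ from nonatomic distributions $F_0,F_1$ on $\R$, let
\[
\Phi_k(F_0,F_1)=\P(J\ge k)=\P(R\ge2k).
\]
When $F_0=F_1$, all arrangements of the labels are equally likely. Denote the resulting value by $\Phi_k^{\rm null}$.

\begin{theorem}\label{thm:two}
Let $2\le k\le\min\{n_0,n_1\}$.
\begin{itemize}
\item[(a)] The maps $F_1\mapsto\Phi_k(F_0,F_1)^{1/n_1}$ and $F_0\mapsto\Phi_k(F_0,F_1)^{1/n_0}$ are concave.
\item[(b)] $\Phi_k(F_0,F_1)\le\Phi_k^{\rm null}$, with equality if and only if $F_0=F_1$.
\end{itemize}
\end{theorem}

For other values of $k$, $\Phi_k$ is identically $0$ or $1$. The proof is in Appendix~\ref{app:two}. Its starting point is that $J$ is the rank of the $n_0\times n_1$ matrix of signs of differences between the two samples. Concavity then comes from the following statement about arbitrary matrices.

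\begin{lemma}\label{lem:matrix}
Let $\Sigma$ be a finite real matrix and let $a,b,k\ge1$. Independently draw $a$ row indices from a distribution $p$ and $b$ column indices from a distribution $q$. Let $H(p,q)$ be the probability that the resulting $a\times b$ matrix has rank at least $k$. Then $q\mapsto H(p,q)^{1/b}$ is concave.
\end{lemma}

The next result states the consequence for the classical test. It also shows that the parity built into $J$ cannot be dropped.

\begin{theorem}\label{thm:WW}
Consider the Wald--Wolfowitz test of $F_0=F_1$ that rejects when $R\le c$, where $2\le c\le2\min\{n_0,n_1\}$.
\begin{itemize}
\item[(a)] If $c$ is odd, the test is strictly unbiased against all pairs of nonatomic distributions. For $F_1\ne F_0$, its power against $(F_0,(1-\theta)F_0+\theta F_1)$ is strictly increasing in $\theta\in[0,1]$.
\item[(b)] If $c$ is even and $n_0\ne n_1$, the test is biased.
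\end{itemize}
\end{theorem}

An unbiased test at any prescribed level is obtained by rejecting for small $J$ and randomizing at the critical value.

\subsection{Testing whether binning loses information}

Now fix bins $\mathcal B_1,\dots,\mathcal B_K$ partitioning $[0,1]$, and consider
\[
\bm H_0^{\rm bin}:\ \E[Y\mid Z]\text{ is almost surely constant on each bin}.
\]
This says that the optimal recalibration of $f$ depends only on the bin. Let $J_j$ be the statistic $J$ computed within $\mathcal B_j$, with $J_j=0$ if either label is absent from that bin.

\begin{corollary}\label{cor:bin}
Consider the test that rejects for small $\sum_jJ_j$, using its distribution under uniform permutations of the labels within bins and randomizing at the critical value. For every $n$, every partition and every $\alpha\in(0,1)$, this test has exact level $\alpha$ and is unbiased for $\bm H_0^{\rm bin}$.
\end{corollary}

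\section{Discussion}

The positivity of $\rankECE$ is the average of a family of tail inequalities, which become visible once the residuals are rounded to signs. Similar inequalities hold without rounding when the label counts are fixed. In both settings they give exact tests whose power never falls below their level.

Three questions remain. First, Theorem~\ref{thm:WW} does not cover even critical values when $n_0=n_1$. The first-order effect used to prove part (b) vanishes there by symmetry. We expect the test to be unbiased, but have no proof. Second, we do not know whether the power of $\phi_n$ increases when the residual function is scaled up, in analogy with Theorem~\ref{thm:WW}(a). Third, some randomization is necessary by Proposition~\ref{prop:neg}, but it may be possible to avoid part of the cost described in Remark~\ref{rmk:cost}.

\appendix

\section{Proof of Proposition~\ref{prop:neg}}\label{app:neg}

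\paragraph{Part (a).}
Put $\epsilon=1/(8n)$, so that every $Z_i$ lies in $[\epsilon,2\epsilon]$. Let $\mathcal E$ be the event that the sorted labels contain at least one $1$ and no two adjacent ones. An adjacent pair of unequal labels contributes at most $-\epsilon(1-2\epsilon)$ to $nT_n$, and a pair of zeros contributes at most $4\epsilon^2$. On $\mathcal E$, therefore,
\[
nT_n\le-\epsilon(1-2\epsilon)+4n\epsilon^2<0.
\]
None of the three tests rejects when $T_n<0$. The two tests of \cite{CB} have nonnegative thresholds when $\alpha\le1/2$. For the exact conditional test, the all-zero label vector gives $T_n>0$ and has conditional null probability at least $1-2n\epsilon=3/4>\alpha$, so its critical value is positive.

Under the stated alternative, the sorted labels are i.i.d.\ $\mathrm{Ber}(p)$ with $p=(\log n)/n$. The power is at most
\[
\P(\mathcal E^c)\le(1-p)^n+np^2\le\frac{1+\log^2n}{n}.
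\]

\paragraph{Part (b).}
Let $\phi(\bm y,\bm z)\in\{0,1\}$ be an unbiased level-$\alpha$ test. Its average $\bar\phi$ over all permutations of the observations has the same power function, and takes values in the finite set $\{j/n!:0\le j\le n!\}$.

Every calibrated distribution is a total variation limit of miscalibrated ones, obtained by setting $\E[Y\mid Z]=(1-\eta)Z$ with $\eta\downarrow0$. Hence $\E[\bar\phi]=\alpha$ under every calibrated distribution. It follows that the bounded symmetric function
\[
h(\bm z)=\sum_{\bm y\in\{0,1\}^n}\big(\bar\phi(\bm y,\bm z)-\alpha\big)\prod_{i=1}^nz_i^{y_i}(1-z_i)^{1-y_i}
\]
satisfies $\int h(\bm z)\prod_i\psi(z_i)\,\rmd\bm z=0$ for every nonnegative integrable $\psi$ on $[0,1]$. Take $\psi=\sum_it_i\one_{A_i}$ with $t_i\ge0$ and extract the coefficient of $t_1\cdots t_n$. This shows that $h$ integrates to zero over every product $A_1\times\dots\times A_n$ of Borel sets, so $h=0$ almost everywhere.

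The vector $v(\bm z)=(\bar\phi(\bm y,\bm z)-\alpha)_{\bm y}$ takes finitely many values. For each nonzero value $v$, the polynomial $\sum_{\bm y}v_{\bm y}\prod_iz_i^{y_i}(1-z_i)^{1-y_i}$ is nonzero, because it equals $v_{\bm y}$ at $\bm z=\bm y$. Its zero set is thus Lebesgue null. Therefore $v(\bm z)=0$ almost everywhere, which gives the claim. \qed

\section{Proofs of results from Section~\ref{sec:prop}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $F$ be the distribution function of $Z$. Since $Z$ is nonatomic, $U=F(Z)$ is uniform on $[0,1]$ and $Z=F^{-1}(U)$ almost surely. Replacing each $Z_i$ by $U_i$ almost surely preserves the ordering. The pair $(U,S)$ has law
\[
\mu_g(\rmd u,s)=\frac{1+s\,g(u)}2\,\rmd u,
\]
where $g(U)=\E[S\mid Z]$ and $g$ lies in the closed unit ball $\mathcal G$ of $L^\infty[0,1]$. Write
\[
\beta_{n,c}(g)=\P_{\mu_g}(C_n\ge c),\qquad b_{n,c}=\beta_{n,c}(0)=\P(B_n\ge c).
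\]
For given $n$ and $c$, let $\Gamma_g(u,s)$ be the probability that $C_n\ge c$ when one observation is fixed at $(u,s)$ and the other $n-1$ are drawn independently from $\mu_g$. We need two lemmas.

\begin{lemma}\label{lem:insert}
Let $n\ge2$, $g\in\mathcal G$ and $u\in[0,1]$. Let $g^u$ equal $g$ on $[0,u]$ and $-g$ on $(u,1]$. Then
\[
\Gamma_g(u,1)+\Gamma_g(u,-1)=\beta_{n-1,c}(g)+\beta_{n-1,c-1}(g^u).
\]
\end{lemma}

\begin{proof}
Write the sorted signs of the $n-1$ random observations as a word $vw$, where $v$ comes from the points to the left of $u$. Let $\bar w$ be $w$ with every sign reversed, and let $C(\cdot)$ count the sign changes of a word.

Suppose $v$ is nonempty, with last letter $s$. Inserting $s$ between $v$ and $w$ leaves $C(vw)$ changes. Inserting $-s$ creates one change just after $v$. It is followed by another change exactly when $w$ begins with $s$, that is, when $v\bar w$ has a change at its junction. The total is then $1+C(v\bar w)$. If $v$ is empty, then $w$ is not, and the two insertions give $C(w)$ and $1+C(w)=1+C(\bar w)$ changes.

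In either case the two counts are $C(vw)$ and $1+C(v\bar w)$, in some order. The word $v\bar w$ is distributed as the sorted signs of $n-1$ draws from $\mu_{g^u}$. Adding the indicators that the two counts are at least $c$ and taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{lem:max}
Let $1\le c\le n-1$. Then $\beta_{n,c}$ attains its maximum on $\mathcal G$. For every maximizer $g$, there is $u\in[0,1]$ with
\[
\Gamma_g(u,1)=\Gamma_g(u,-1)=\beta_{n,c}(g).
\]
\end{lemma}

\begin{proof}
We have
\[
\beta_{n,c}(g)=n!\sum_{\bm s:\,C(\bm s)\ge c}\ \int_{u_1<\dots<u_n}\prod_{i=1}^n\frac{1+s_ig(u_i)}2\,\rmd\bm u.
\]
If $g_j\to g$ weak-$*$ in $\mathcal G$, the integrands converge weak-$*$ in $L^\infty([0,1]^n)$. Indeed, they are uniformly bounded, and they converge against products of $L^1$ functions of one variable, whose span is dense in $L^1([0,1]^n)$. Hence $\beta_{n,c}(g_j)\to\beta_{n,c}(g)$. As $\mathcal G$ is weak-$*$ sequentially compact, the maximum is attained.

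Let $g$ be a maximizer, and put $\beta=\beta_{n,c}(g)$ and $h=\Gamma_g-\beta$. Then $|h|\le1$ and $\int h\,\rmd\mu_g=0$. For $|\epsilon|<1$, the measure $(1+\epsilon h)\mu_g$ is a probability distribution with nonatomic first marginal. By the quantile transformation above, its probability of $\{C_n\ge c\}$ is a value of $\beta_{n,c}$ on $\mathcal G$, and so is at most $\beta$. This probability is a polynomial in $\epsilon$, whose derivative at zero must therefore vanish:
\[
0=n\int\Gamma_g\,h\,\rmd\mu_g=n\int h^2\,\rmd\mu_g.
\]
Thus $\Gamma_g=\beta$ holds $\mu_g$-almost everywhere.

Moving the fixed observation from $u$ to $u'$ has no effect unless another observation lies between them, so $|\Gamma_g(u,s)-\Gamma_g(u',s)|\le(n-1)|u-u'|$. The two sets
\[
A_s=\{u\in[0,1]:\Gamma_g(u,s)=\beta\},\qquad s=\pm1,
\]
are therefore closed. The complement of their union is relatively open. It is also Lebesgue null, because the first marginal of $\mu_g$ is uniform. Hence it is empty. Finally, $\beta\ge b_{n,c}>0$ and $c\ge1$, so both signs have positive probability and both sets are nonempty. Since $[0,1]$ is connected, they intersect.
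\end{proof}

\paragraph{Proof of the inequality.}
We show by induction on $n$ that $\beta_{n,c}\le b_{n,c}$ on $\mathcal G$ for every integer $c$. This is trivial when $c\le0$ or $c\ge n$, which covers $n=1$. Otherwise, take a maximizer $g$ and the point $u$ from Lemma~\ref{lem:max}. By Lemma~\ref{lem:insert}, the induction hypothesis and Pascal's rule,
\begin{equation}\label{eq:pascal}
\beta_{n,c}(g)=\frac{\beta_{n-1,c}(g)+\beta_{n-1,c-1}(g^u)}2\le\frac{b_{n-1,c}+b_{n-1,c-1}}2=b_{n,c}.
\end{equation}

\paragraph{Proof of the equality statement.}
Equality holds when $g=0$. For the converse we again use induction, starting from $n=3$ and $c=2$. If $s_1,s_2,s_3$ are the sorted signs, then
\[
4\cdot\one\{C_3=2\}=1-s_1s_2-s_2s_3+s_1s_3=1-\sum_{j=1}^3\prod_{i\ne j}S_i\sign(U_i-U_j).
\]
Conditioning on $U_j$ in the $j$th term gives
\[
\beta_{3,2}(g)=\frac14-\frac34\int_0^1\left(\int_0^1g(v)\sign(v-u)\,\rmd v\right)^2\rmd u.
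\]
The inner integral is absolutely continuous in $u$ with derivative $-2g(u)$. So $\beta_{3,2}(g)=1/4$ forces $g=0$ almost everywhere.

Now let $n\ge4$ and $2\le c\le n-1$, and suppose $\beta_{n,c}(g)=b_{n,c}$. Then $g$ is a maximizer, and \eqref{eq:pascal} holds with equality for some $u$. Hence
\[
\beta_{n-1,c}(g)=b_{n-1,c}\qquad\text{and}\qquad\beta_{n-1,c-1}(g^u)=b_{n-1,c-1}.
\]
If $c\le n-2$, the first identity gives $g=0$ by induction. If $c=n-1$, then $2\le c-1\le n-2$, and the second gives $g^u=0$, so again $g=0$. \qed

\subsection{Proofs of Corollaries~\ref{cor:W} and~\ref{cor:test}}\label{app:cor}

By \eqref{eq:C},
\begin{equation}\label{eq:mean}
\E[B_n]-\E[C_n]=\frac n2\,\rankECE_n(f).
\end{equation}
Writing each mean as a sum of tail probabilities gives the formula in Corollary~\ref{cor:W}, and its terms are nonnegative by Theorem~\ref{thm:main}. The $1$-Wasserstein distance on $\R$ is the $L^1$ distance between distribution functions. For stochastically ordered laws it is thus the difference of the means, which here is $\rankECE_n(f)$.

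For Corollary~\ref{cor:test}, the level is exact by construction, and
\[
1-\E[\phi_n]=(1-\gamma_\alpha)\P(C_n\ge c_\alpha)+\gamma_\alpha\P(C_n\ge c_\alpha+1).
\]
By Theorem~\ref{thm:main} this is at most $1-\alpha$. Suppose that $f$ is miscalibrated, $n\ge3$ and $\alpha>2^{1-n}$. Then $c_\alpha\ge1$. If $c_\alpha\le n-2$, the second term is strictly below its null value. If $c_\alpha=n-1$, then $\gamma_\alpha<1$ and the first term is strictly below its null value.

For the last bound, Hoeffding's inequality and $\P(B_n\le c_\alpha)\ge\alpha$ give $c_\alpha\ge\E[B_n]-\sqrt{n\log(1/\alpha)/2}$. Acceptance requires $C_n\ge c_\alpha$, and so by \eqref{eq:mean} it requires
\[
C_n-\E[C_n]\ge t:=\frac{\sqrt n}2\Big(\sqrt n\,\rankECE_n(f)-\sqrt{2\log(1/\alpha)}\Big).
\]
Inserting a letter into a word adds $0$, $1$ or $2$ sign changes, so replacing one pair $(Z_i,S_i)$ changes $C_n$ by at most $2$. For $t>0$, McDiarmid's inequality bounds the probability of this event by $\exp(-t^2/(2n))$, as claimed. \qed

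\section{Proofs of results from Section~\ref{sec:two}}\label{app:two}

\subsection{Proof of Lemma~\ref{lem:matrix}}

Call a polynomial with nonnegative coefficients \emph{log-concave} if it is zero or its logarithm is concave on the open positive orthant. We use two results of Anari, Oveis Gharan and Vinzant.
\begin{itemize}
\item[(i)] If $\mathcal F$ is the set of bases of a matroid, then $\sum_{Q\in\mathcal F}\prod_{e\in Q}x_e$ is log-concave, and remains so after any number of derivatives in directions with nonnegative coordinates \cite[Theorem 4.2]{AOV}.
\item[(ii)] Log-concavity is preserved by affine substitutions with nonnegative coefficients, including setting variables to zero \cite[Lemma 2.1 and Proposition 2.2]{AOV}.
\end{itemize}

We may assume $k\le\min\{a,b\}$, since otherwise $H=0$. For $N\ge a$, form a matrix $\Sigma^N$ by repeating row $i$ of $\Sigma$ exactly $N_i$ times, where $\sum_iN_i=N$ and $N_i/N\to p_i$, and repeating every column $N$ times. Let $E$ and $D$ index its rows and columns. The columns of $[\,I_N\mid\Sigma^N\,]$ define a matroid on the disjoint union $E\sqcup D$. Its rank function $\rho$ satisfies
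\begin{equation}\label{eq:rho}
\rho\big((E\setminus A)\cup B\big)=N-|A|+\rank\Sigma^N_{A,B}\qquad(A\subseteq E,\ B\subseteq D),
\end{equation}
as one sees by using the identity columns to clear the rows outside $A$. Consider
\[
\mathcal F=\big\{Q\subseteq E\sqcup D:\ |Q|=N-a+b,\ \ |Q|-\rho(Q)\le b-k\big\}.
\]
The condition $|Q|-\rho(Q)\le b-k$ says that $Q$ is the union of an independent set and at most $b-k$ further elements. By the matroid union theorem \cite{Oxley}, such sets are the independent sets of a matroid. Hence $\mathcal F$ is either empty or the set of bases of a truncation of that matroid.

Apply $(\sum_{e\in E}\partial/\partial x_e)^{N-a}$ to $\sum_{Q\in\mathcal F}\prod_{e\in Q}x_e$, and then set $x_e=0$ for all $e\in E$. Only the terms with $|Q\cap E|=N-a$ survive, each multiplied by $(N-a)!$. Write such a set as $Q=(E\setminus A)\cup B$, with $|A|=a$ and $|B|=b$. By \eqref{eq:rho}, it belongs to $\mathcal F$ exactly when $\rank\Sigma^N_{A,B}\ge k$. By (i) and (ii), the polynomial
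\[
\frac{b!}{\binom Na}\sum_{|A|=a}\ \sum_{|B|=b}\one\{\rank\Sigma^N_{A,B}\ge k\}\prod_{e\in B}x_e
\]
is therefore log-concave. Substitute $x_e=q_j/N$ for each copy $e$ of column $j$, and call the result $H_N(q)$. It is log-concave and homogeneous of degree $b$. Unless it is zero, $H_N^{1/b}$ is positive, quasi-concave and homogeneous of degree one on the open orthant, and hence concave there. By continuity it is concave on the closed orthant.

For a probability vector $q$, the number $H_N(q)$ has the following meaning. Draw $a$ rows of $\Sigma^N$ uniformly without replacement, and draw $b$ columns independently with probabilities $x_e$. Then $H_N(q)$ is the probability that the column indices are distinct and the submatrix has rank at least $k$. As $N\to\infty$, the types of the sampled rows converge in law to independent draws from $p$, and the probability of a repeated column index tends to zero. So $H_N(q)\to H(p,q)$, and concavity passes to the limit. \qed

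\subsection{Proof of Theorem~\ref{thm:two}}

Call the observations from $F_0$ and $F_1$ \emph{zeros} and \emph{ones}. Let $\lambda$ be the uniform distribution on the circle $\T=\R/\mathbb Z$. For any probability measure $G$ on $\T$, place $n_0$ zeros according to $\lambda$ and $n_1$ ones according to $G$, all independently. The zeros cut the circle into $n_0$ arcs, and $J$ is the number of arcs containing a one. Put
\[
\Psi(G)=\P(J\ge k)=\int\kappa\,\rmd G^{\otimes n_1},
\]
where $\kappa(t_1,\dots,t_{n_1})$ is the probability of $J\ge k$ given the positions of the ones. Moving a one along an arc that contains no zero leaves $J$ unchanged, so $\kappa$ is Lipschitz. Thus $\Psi$ is continuous under weak convergence. It is also invariant under rotations of $G$.

Apply the map $z\mapsto F_0(z)\bmod1$ to the original samples. It makes the zeros uniform and almost surely preserves $J$. Hence
\begin{equation}\label{eq:PhiPsi}
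\Phi_k(F_0,F_1)=\Psi(G),\qquad\Phi_k^{\rm null}=\Psi(\lambda),
\end{equation}
where $G$ is the image of $F_1$, an affine function of $F_1$. Moreover, $G=\lambda$ only if $F_1=F_0$. Indeed, if $W\sim F_1$ and $F_0(W)$ is uniform, the inclusions
\[
\{F_0(W)<F_0(z)\}\subseteq\{W\le z\}\subseteq\{F_0(W)\le F_0(z)\}
\]
give $F_1(z)=F_0(z)$ for every $z$.

\paragraph{Proof of concavity.}
Identify $\T$ with $[0,1)$. Let $x_1<\dots<x_{n_0}$ be the zeros and $t_1,\dots,t_{n_1}$ the ones. We claim that, almost surely,
\begin{equation}\label{eq:rank}
J=\rank\big(\sign(t_j-x_i)\big)_{i,j}.
\end{equation}
If $t_j$ has exactly $r$ zeros to its left, column $j$ is the vector $v_r$ whose first $r$ entries are $1$ and whose other entries are $-1$. We have $v_0=-v_{n_0}$, and the differences $(v_r-v_{r-1})/2$ are the standard basis vectors. So $v_1,\dots,v_{n_0}$ form a basis of $\R^{n_0}$. The values $r=0$ and $r=n_0$ describe the same arc of the circle, and every other value describes its own arc. This proves \eqref{eq:rank}.

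Restrict $G$ to a fixed finite set $L\subset\T$. The row $(\sign(t-x))_{t\in L}$ takes finitely many values, and its distribution for $x\sim\lambda$ does not depend on $G$. By \eqref{eq:rank} and Lemma~\ref{lem:matrix}, $\Psi^{1/n_1}$ is concave on the measures supported in $L$. Finitely supported measures are weakly dense, so it is concave on all probability measures on $\T$. Together with \eqref{eq:PhiPsi}, this proves the first assertion of (a). The second follows because $J=\lfloor R/2\rfloor$ is unchanged when the labels are exchanged.

\paragraph{Proof of the inequality.}
If $\nu$ is a finitely supported probability measure on $\T$, the convolution $G*\nu$ is a mixture of rotations of $G$. Concavity and rotation invariance give
\begin{equation}\label{eq:conv}
\Psi(G*\nu)\ge\Psi(G).
\end{equation}
By continuity this holds for every probability measure $\nu$. Taking $\nu=\lambda$ gives $\Psi(G)\le\Psi(\lambda)$.

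\paragraph{Proof of the equality statement.}
Call $G$ \emph{extremal} if $\Psi(G)=\Psi(\lambda)$. We must show that only $\lambda$ is extremal. For integers $\ell\ge1$ and $|\theta|\le1$, let $G_{\ell,\theta}$ have density $1+\theta\cos(2\pi\ell t)$. Define
\[
\kappa_2(t)=\int\kappa(0,t,t_3,\dots,t_{n_1})\,\rmd t_3\cdots\rmd t_{n_1},\qquad
a_\ell=\int_0^1\kappa_2(t)\cos(2\pi\ell t)\,\rmd t.
\]

\emph{Step 1: if $G$ is extremal and its Fourier coefficient $\widehat G(\ell)$ is nonzero, then $G_{\ell,1}$ is extremal and $a_\ell=0$.}
For $|\eta|\le1$, the measure $G*G_{\ell,\eta}$ is extremal by \eqref{eq:conv}, and it is a rotation of $G_{\ell,\eta|\widehat G(\ell)|}$. The polynomial $\theta\mapsto\Psi(G_{\ell,\theta})$ is therefore constant near zero, and hence constant. By rotation invariance of $\kappa$, its coefficient of $\theta^2$ is $\frac12\binom{n_1}2a_\ell$. Both claims follow.

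\emph{Step 2: every extremal measure has a bounded density.}
The function $\kappa_2$ is continuous on $\T$, and is even by reflection symmetry. It is a polynomial on $[0,1]$. To see this, note that the number of the other $n-2$ points falling in $(0,t)$ is $\Bin(n-2,t)$, and that given this number, the law of the cyclic label sequence does not depend on $t$.

Next, $\kappa_2$ is not constant. Its value at $0$ is the null probability of $J\ge k$ with $n_1-1$ ones, while its integral is that probability with $n_1$ ones. Adding a one never lowers $J$. Since $2\le k\le\min\{n_0,n_1\}$, there is positive probability that the first $n_1-1$ ones occupy exactly $k-1$ arcs and the last falls in a new arc. So $\kappa_2(0)<\int\kappa_2$.

It follows that $a_\ell\ne0$ for some $\ell\ge1$. Repeated integration by parts shows that $a_\ell$ is a polynomial in $1/\ell$, so it vanishes for only finitely many $\ell$. By Step 1, an extremal measure has finitely many nonzero Fourier coefficients, and thus has a bounded density. This argument applies equally with $n_0$ and $n_1$ exchanged.

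\emph{Step 3: conclusion.}
Suppose that some $G\ne\lambda$ is extremal. By Step 1, $G_{\ell,1}$ is extremal for some $\ell$. Its distribution function
\[
\Lambda(t)=t+\frac{\sin(2\pi\ell t)}{2\pi\ell}
\]
is an orientation-preserving homeomorphism of $\T$. Apply $\Lambda$ to zeros drawn from $\lambda$ and ones drawn from $G_{\ell,1}$. This preserves $J$, makes the ones uniform, and gives the zeros the density $1/(\Lambda'\circ\Lambda^{-1})$. After exchanging the labels, this density is extremal for the sample sizes $(n_1,n_0)$. But $\Lambda'$ is continuous and has a zero, so the density is not essentially bounded. This contradicts Step 2. \qed

\subsection{Proof of Theorem~\ref{thm:WW}}

\paragraph{Part (a).}
Write $c=2k-1$, so that $2\le k\le\min\{n_0,n_1\}$. The acceptance probability is $\Phi_k(F_0,F_1)$, and strict unbiasedness is Theorem~\ref{thm:two}(b). For $F_1\neq F_0$, the function
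\[
\theta\mapsto\Phi_k\big(F_0,(1-\theta)F_0+\theta F_1\big)^{1/n_1}
\]
is concave on $[0,1]$ and has its unique maximum at $0$. It is therefore strictly decreasing.

\paragraph{Part (b).}
By symmetry assume $n_0>n_1$, and write $c=2k$ with $1\le k\le n_1$. Let $p$ be the null probability of acceptance, that is, of $R\ge2k+1$. Let $p_y$ be the same probability conditional on the first label being $y$, so that $p=(n_0p_0+n_1p_1)/n$. Take
\[
F_1=\Unif[\tfrac12,1],\qquad F_0=(1-\delta)F_1+\delta\,\Unif[0,\tfrac12].
\]
Conditioning on the number of zeros below $1/2$ shows that the acceptance probability is $p+n_0\delta(p_0-p)+O(\delta^2)$. It suffices to prove that $p_0>p_1$.

A word beginning with $0$ has at least $2k+1$ runs exactly when the rest of it contains at least $k$ occurrences of $10$. The number of words with $a$ zeros, $b$ ones and exactly $j$ occurrences of $10$ is $\binom aj\binom bj$. The same statements hold with the labels exchanged. Thus $p_0$ and $p_1$ are the probabilities of $\{j\ge k\}$ under the distributions on $\{0,\dots,n_1\}$ with weights
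\[
\binom{n_0-1}j\binom{n_1}j\qquad\text{and}\qquad\binom{n_0}j\binom{n_1-1}j,
\]
respectively. The first weight is positive on this set. The ratio of the second to the first is proportional to $(n_1-j)/(n_0-j)$, which is strictly decreasing in $j$. Hence $p_0>p_1$ for every $1\le k\le n_1$. \qed

\subsection{Proof of Corollary~\ref{cor:bin}}

Condition on the bin and the label of every observation. The scores are then independent, so $J_1,\dots,J_K$ are independent, and each bin containing both labels is a two-sample problem with nonatomic distributions. By Theorem~\ref{thm:two}(b), each $J_j$ is stochastically at most its permutation distribution. Stochastic order is preserved by sums of independent variables, so the conditional rejection probability is at least $\alpha$. Under $\bm H_0^{\rm bin}$, the two distributions agree in each such bin, and this probability equals $\alpha$. Averaging over the conditioning completes the proof. \qed

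\end{document}
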